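# Stochastic moment dynamics samples the Gibbs measure with logarithmically many moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient descent perturbed by a Brownian motion samples a Gibbs measure. Germain and Monmarché proposed to perturb a Wasserstein gradient descent by a noise acting on finitely many moments, and what this process samples was unknown. We identify it for a specific choice of the covariance, on the torus, for arbitrary analytic potentials. The temperature is $1/N$, and the noise acts on the mean and on the Fourier moments of order at most $K$. For $C\ln N\le K\le N^\theta$, the process has the same equilibrium and the same multi-time statistics as the empirical measure of $N$ Langevin particles, up to a *relative* error $e^{-cK}$. The error is uniform in time, so the result covers rare events and metastable transitions. We also show that the logarithm is necessary.

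## 1 Introduction

### 1.1 Motivation

The diffusion $dX_t=-\nabla U(X_t)dt+\sqrt{2\varepsilon}\,dB_t$ is useful in non-convex optimization because its long-time behavior is known. It is reversible with respect to $e^{-U/\varepsilon}$, so that $U$ governs both the time spent in each well and the frequency of transitions.

Consider now, on the space $\mathcal P(\mathbb T^d)$ of probability measures on the torus, the free energy
$$\mathcal F(\mu)=\int\mu\ln\mu+\int U\,d\mu+\frac12\iint W(x-y)\,\mu(dx)\mu(dy).$$
Its Wasserstein gradient flow is the granular media equation, which may have many stable states. Germain and Monmarché [16] add to it a common noise that drives finitely many moments $\mu_t(f)$, and call the result the stochastic moment dynamics (SMD). They construct the process and observe transitions numerically. They leave its long-time behavior open, and note that it is unclear which measure should play the role of the Gibbs measure.

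For other common noises, the equilibrium is known to be unique in several situations [9, 10, 17]. Leclerc and Monmarché [19] point out that the law sampled by the processes of [10, 16] is unknown. They build a different sampler, with an auxiliary variable that follows a Langevin dynamics in a limit of infinite time-scale separation.

At temperature $1/N$ there is a natural candidate for the Gibbs measure. Let
$$H(\mathbf x)=\sum_{i=1}^NU(x_i)+\frac1{2N}\sum_{i,j=1}^NW(x_i-x_j),\qquad d\mathbf Y_t=-\nabla H(\mathbf Y_t)dt+\sqrt2\,d\mathbf B_t.\tag{1}$$
This system is reversible for $m\propto e^{-H}$. Under $m$, the empirical measure $\pi(\mathbf x)=\frac1N\sum_i\delta_{x_i}$ has weight $e^{-N\mathcal F}$ in the sense of large deviations.

We prove that an SMD driven by a Brownian motion of dimension $O((\ln N)^d)$ reproduces this law, and the dynamics (1) at all times, with a relative error as small as any prescribed power of $1/N$ (Theorems 5 and 7). Nothing is assumed on the critical points of $\mathcal F$. The logarithmic order of the moments cannot be lowered (Proposition 9).

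The result also bears on fluctuating hydrodynamics. The exact stochastic PDE for $\pi(\mathbf Y_t)$, the Dean–Kawasaki equation, has only atomic solutions [18], and its regularizations have been studied intensively.

- Discretizations reach any polynomial order of accuracy [6, 7], but do not preserve positivity.
- The positivity-preserving equations of [12, 13] have error $N^{-1-2/(d+2)}\ln N$. See also [8] on the role of positivity.
- Rare events have been compared on the logarithmic scale [15], and Eyring–Kramers formulas have been derived formally [21].

The estimates of [6, 7, 12, 13] concern absolute errors on bounded time intervals, and polynomial accuracy there requires a noise whose dimension is a power of $N$. They do not reach the transitions of (1), which take exponentially long times [2, 22]. The process below is probability-valued by construction, and our estimate is relative, uniform in time and exponential in $K$.

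### 1.2 Derivation of the process

Write $\tilde b_\mu=-\nabla U-\nabla W*\mu$ and $\mathcal L_\mu=\Delta+\tilde b_\mu\cdot\nabla$. For observables $f=(f_1,\dots,f_p)$, with Jacobian $\nabla f\in\mathbb R^{d\times p}$, let $G_\mu=\mu(\nabla f^T\nabla f)$. By Itô's formula, $\pi_t=\pi(\mathbf Y_t)$ satisfies
$$d\pi_t(f)=\pi_t(\mathcal L_{\pi_t}f)\,dt+dM_t,\qquad d\langle M\rangle_t=\tfrac2NG_{\pi_t}dt.\tag{2}$$

In [16], a diffusion matrix $s$ is imposed on the moments through the common noise $\nabla f\,G_\mu^{-1}s\,dB^0$, together with a drift that cancels the Itô term. We take $s=\sqrt{2/N}\,G_\mu^{1/2}$. The noise fields $\nabla f\,G_\mu^{-1/2}$ are then orthonormal in $L^2(\mu)$, and the moments obey (2). This departs slightly from [16], where $s$ depends on $\mu(f)$ only. Here $N$ is an inverse temperature, unrelated to the number of particles used to simulate the process.

Three difficulties remain. The system (2) is not closed. The matrix $G_\mu$ may degenerate, and we must show that this is unlikely even during a rare event. Finally, an error on a generator is usually amplified by the inverse spectral gap, which can be of order $e^{cN}$.

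### 1.3 Overview of the work

Section 2 gathers two facts about the particle system. The process and the results are stated in Section 3, and the main proofs occupy Section 4. Section 5 shows on an example that the logarithm is needed. Technical lemmas are proved in the appendix.

### 1.4 General notations

Functions on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ are identified with periodic functions, and $e_k(x)=e^{2\pi ik\cdot x}$. The order of the moment $\mu(e_k)$ and the degree of $e_k$ are $|k|_\infty$. We write $S_L\mu$ for the Fourier sum of $\mu$ over $|k|_\infty\le L$, and $\mathcal W_1$ for the Wasserstein distance. A function or a set in $(\mathbb T^d)^N$ is *symmetric* if it is invariant under permutations of the particles.

The constants $C,c>0$ may change from line to line, and never depend on $N$, $K$ or time. The letter $D$ denotes exponents depending only on $d$.

## 2 On the mean-field particle system

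The following is our only hypothesis on the model.

**Assumption 1.** The potentials $U$ and $W$ are real-analytic on $\mathbb T^d$, and $W$ is even.

Let $L=\Delta-\nabla H\cdot\nabla$ and $P_t$ be the generator and the semigroup of (1), and let $p_t$ be the density of $P_t$ with respect to $m$.

**Definition 1.** For $A\ge1$, $\mathcal C(A)$ is the set of symmetric functions $u\ge0$ on $(\mathbb T^d)^N$ that extend holomorphically to $\{|\mathrm{Im}\,\mathbf z|_\infty<1/A\}$ and satisfy there
$$|u(\mathbf z)|\le A^{\#\{i\,:\,z_i\ne x_i\}}\,u(\mathbf x)\qquad\text{for every real }\mathbf x.\tag{3}$$

This set is stable under positive mixtures, and $\mathcal C(A)\,\mathcal C(A')\subset\mathcal C(AA')$. Its non-zero elements are positive.

**Lemma 2.** There is $A_0\ge2$, independent of $N$, such that $P_t\,\mathcal C(A)\subset\mathcal C(A_0A)$ for all $t\ge0$. For $t\ge1$ and bounded symmetric $w\ge0$, we have $P_tw\in\mathcal C(A_0)$. Moreover,
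$$A_0^{-N}\le p_t\le A_0^N\qquad(t\ge1).\tag{4}$$

By (4), $P_t$ contracts oscillations by a factor $1-A_0^{-N}$ when $t\ge1$. The spectral gap may indeed be exponentially small, but there are few small eigenvalues.

**Lemma 3.** Let $0=\lambda_0<\lambda_1\le\dots$ be the eigenvalues of $-L$ in $L^2(m)$. For $N$ large, there is $n_0\le N^C$ such that $\lambda_{n_0}\ge c$.

Both lemmas are proved in Appendix 6.1.

## 3 Definition of the dynamics and main results

Let $K\ge2$. The observable $f$ consists of the $d$ coordinates and of the functions
$$\frac{\sqrt2\cos(2\pi k\cdot x)}{2\pi|k|},\qquad\frac{\sqrt2\sin(2\pi k\cdot x)}{2\pi|k|},\qquad0<|k|_\infty\le K,$$
with one $k$ in each pair $\pm k$. Thus $p=d+(2K+1)^d-1$, $\nabla f$ is periodic, and $G_\mu=I_p$ for the uniform measure. Let $\bar G_\mu$ be obtained from $G_\mu$ by replacing each eigenvalue $\lambda$ by $\max(\lambda,1/N)$, and set
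$$\sigma_\mu=\nabla f\,\bar G_\mu^{-1/2},\qquad b_\mu=-\nabla f\,\bar G_\mu^{-1}\,\mu(\sigma_\mu\sigma_\mu^T:\nabla^2f).$$
The process is the solution of
$$dX_t=\tilde b_{\mu_t}(X_t)dt+\sqrt2\,dB_t+\tfrac1Nb_{\mu_t}(X_t)dt+\sqrt{2/N}\,\sigma_{\mu_t}(X_t)\,dB^0_t.\tag{5}$$
Here $B$ and $B^0$ are independent Brownian motions of dimensions $d$ and $p$, $X_0\in[0,1)^d$ is independent of them, and $\mu_t$ is the law of $X_t$ modulo $\mathbb Z^d$ given $B^0$.

The coefficients are bounded and Lipschitz. Hence (5) has a unique global strong solution, which depends continuously on $\mu_0$ [5, Chapter 2]. The process $(\mu_t)$ is Feller on the compact space $\mathcal P(\mathbb T^d)$, so it has invariant measures.

Set $\vartheta_t=\mathbb E[X_t-X_0\mid B^0]$. For smooth $\phi$ with periodic gradient,
$$d\,\mathbb E[\phi(X_t)\mid B^0]=\big[\mu_t(\mathcal L_{\mu_t}\phi)+E_{\mu_t}(\phi)\big]dt+\sqrt{2/N}\,\mu_t(\sigma_{\mu_t}^T\nabla\phi)\cdot dB_t^0,\tag{6}$$
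where $E_\mu(\phi)=\frac1N\mu(\sigma_\mu\sigma_\mu^T:\nabla^2\phi+b_\mu\cdot\nabla\phi)$. Since $G_\mu\le\bar G_\mu$ and $\|G_\mu^{1/2}\bar G_\mu^{-1}\|\le\sqrt N$, we have
$$\mu(\sigma_\mu^T\sigma_\mu)\le I_p,\qquad|E_\mu(\phi)|\le K^DN^{-1/2}\|\nabla\phi\|_{C^1},\qquad E_\mu(f)=0\ \text{ if }G_\mu\ge\tfrac1N.\tag{7}$$

Fix a real-analytic map $g:\mathbb T^d\to\mathbb R^q$. The test functionals below may depend on $N$.

**Definition 4.** A functional $\Phi(\mu)=\varphi(\mu(g))$ is *$A$-admissible* if $\varphi$ is entire, is positive on $\mathbb R^q$, and satisfies
$$|\varphi(y+z)|\le Ae^{AN|z|}\varphi(y)$$
for $y\in\mathbb R^q$ and $z\in\mathbb C^q$ with $|y|\le\|g\|_\infty$ and $|z|\le2\|g\|_\infty+1$.

Examples, with $A$ independent of $N$, are $\varphi=e^{N\Psi}$ for a real polynomial $\Psi$, and $\varphi(y)=2+\cos(\xi\cdot y+a)$ for $|\xi|\le N$. If $\Phi$ is admissible, then $\Phi\circ\pi\in\mathcal C(A')$ with $A'$ depending on $A$ and $g$. By Cauchy's inequality, we also have $|\nabla\ln\varphi|\le CN$ on $\{|y|\le\|g\|_\infty\}$.

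**Theorem 5 (Gibbs equilibrium).** There is $\theta=\theta(d)>0$ such that the following holds under Assumption 1. Given $g$, $A$ and $n$, there are $C,c>0$ such that, if $N\ge2$ and
$$C\ln N\le K\le N^\theta,\tag{8}$$
then for every $\mu_0$, all $A$-admissible $\Phi_1,\dots,\Phi_n$ and all $t_1,\dots,t_n\ge e^{CN}$,
$$\left|\frac{\mathbb E\prod_j\Phi_j(\mu_{t_j})}{\mathbb E\prod_j\Phi_j(\pi(\mathbf Y_{t_j}))}-1\right|\le e^{-cK},\tag{9}$$
where $\mathbf Y_0\sim m$. If $\mu_0$ is distributed according to any invariant measure $\Pi$, then (9) holds for all $t_j\ge0$.

With $n=1$, this gives $\Pi(\Phi)=(1+O(e^{-cK}))\,m(\Phi\circ\pi)$. With $n=2$, it gives detailed balance up to the same relative error. We do not address the uniqueness of $\Pi$.

**Definition 6.** Let $\rho_{\rm in}$ be a positive analytic probability density. The pair $(\mu_0,\mathbf x^0)$ is *well prepared* if $S_{3K}\mu_0=S_{3K}\pi(\mathbf x^0)$ and both measures are within $\mathcal W_1$-distance $N^{-1/(4d)}$ of $\rho_{\rm in}$.

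With probability tending to one, this holds for an i.i.d. sample $\mathbf x^0$ of $\rho_{\rm in}$ and $\mu_0=\pi(\mathbf x^0)$.

**Theorem 7 (Equivalence at all times).** In the setting of Theorem 5, let $C,c$ depend also on $\rho_{\rm in}$. Let $(\mu_0,\mathbf x^0)$ be well prepared, and let $\mathbf Y_0=\mathbf x^0$.

1. The bound (9) holds for all $t_1,\dots,t_n\ge0$.
2. There is a time-independent map $\mathcal X:\mathcal P(\mathbb T^d)\times\mathbb R^d\to(\mathbb T^d)^N$ such that, for every $t\ge0$ and every symmetric Borel set $\mathsf B$,
$$\big|\mathbb E\,P_1\mathbf 1_{\mathsf B}(\mathcal X(\mu_t,\vartheta_t))-\mathbb P(\mathbf Y_{t+1}\in\mathsf B)\big|\le e^{-cK}\,\mathbb P(\mathbf Y_{t+1}\in\mathsf B).$$
It satisfies $S_{3K}\pi(\mathcal X(\mu,\vartheta))=S_{3K}\mu$ whenever $\min S_{3K}\mu\ge3/K$.

The second statement has the following meaning. Run the SMD for an arbitrarily long time, place $N$ particles according to its moments, and let them diffuse for one unit of time. The density of the unlabeled configuration is then that of (1), *at every point*, up to a factor $1\pm e^{-cK}$.

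**Corollary 8.** Suppose that $K/\ln N\to\infty$ and $K\le N^\theta$.

1. Any sequence of invariant measures satisfies the large deviation principle with speed $N$ and rate $\mathcal F-\min\mathcal F$. In particular, it concentrates on the global minimizers of $\mathcal F$.

Suppose moreover that the two processes are both stationary, or start from well-prepared data.

2. For any $T_N>0$, $0<a_N\le N$ and $z_N(t)\in\mathbb R^q$, the processes $a_N(\mu_{tT_N}(g)-z_N(t))$ and $a_N(\pi(\mathbf Y_{tT_N})(g)-z_N(t))$ have the same finite-dimensional limits in law.
3. Fix $\lambda>0$ and add an independent $\mathcal N(0,\frac\lambda NI)$ vector to $(\mu_{t_j}(g))_{j\le n}$ and to $(\pi(\mathbf Y_{t_j})(g))_{j\le n}$. The ratio of their densities is $1+O(e^{-cK})$, uniformly on bounded sets and in $t_1,\dots,t_n$.

For instance, if (1) converges on a time scale $T_N$ to a jump process between wells, then so does the SMD, with the same $T_N$. Transition rates thus agree together with their prefactors.

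**Proposition 9 (The logarithm is necessary).** Let $U=W=0$, $g(x)=\ln(1+\frac12\cos2\pi x_1)$ and $\Phi(\mu)=e^{N\mu(g)}$, so that $m(\Phi\circ\pi)=1$. There are $C,c>0$ such that, if $C\le K\le c\ln N$, every invariant measure satisfies
$$\Pi(\Phi)\le\exp(-Ne^{-CK})\le e^{-\sqrt N}.$$

The proof of the two theorems has four steps.

1. Up to second order, a function of $\mathcal C(A)$ depends only on the empirical moments $\frac1N\sum_if(x_i)$.
2. We attach to $\mu_t$ a configuration with the same moments. By (2), it has the generator $L$ on $\mathcal C(A)$ up to a relative error, except when $\mu_t$ is close to having an empty region.
3. Such states remain unlikely after weighting by any function of $\mathcal C(A)$.
4. A relative error on the generator is amplified only by a power of $Nn_0$, whatever the spectral gap.

## 4 Proofs of Section 3

Lemma 11 below provides an exponent $D_*(d)\ge1$. We set
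$$R=\lfloor N^{1/(20dD_*)}\rfloor,\qquad\delta=K^{-2d-6}.$$
Finitely many powers $K^D$ occur in this section. We choose $\theta$ so small that all of them satisfy $K^D\le R\delta^3$. In particular, $N\delta^2\ge\sqrt N\ge K^2$.

By (8), $K$ and $N$ are as large as we wish, and a factor $N^C$ in front of $e^{-cK}$ is absorbed by decreasing $c$.

### 4.1 A particle configuration following the moments

The first lemma closes the system (2). It is proved in Appendix 6.2.

**Lemma 10.** Let $u\in\mathcal C(A)$ be non-zero, and let $\mathbf x$ have a particle in each cube of side $K^{-3d-5}$. For $K$ large, there are $\mathsf a\in\mathbb R^p$ and a symmetric matrix $\mathsf M$, with $|\mathsf a|+|\mathsf M|\le C$ and $\|\nabla f\,\mathsf a\|_{C^l}\le C_l$ for all $l$, with the following property. At $\mathbf x$, the partial derivatives of orders one and two of $u/u(\mathbf x)$ and of
$$\mathsf q(\mathbf y)=N\mathsf a\cdot\zeta+\tfrac{N^2}2\,\zeta\cdot\mathsf M\zeta,\qquad\zeta=\tfrac1N\textstyle\sum_i(f(y_i)-f(x_i)),$$
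differ by at most $Ce^{-cK}$. The constants depend only on $A$ and $d$.

Let $\mathcal K$ be the finite-dimensional convex set of probability densities $\rho\ge1/R$ that are trigonometric polynomials of degree at most $R$. The next lemma, proved in Appendix 6.3, holds for any integer $R\ge3K$.

**Lemma 11.** There is $D_*(d)\ge1$ such that the following holds. Let $\rho_0\in\mathcal K$ and $\mathbf x^0\in(\mathbb R^d)^N$ satisfy $S_{3K}\pi(\mathbf x^0)=S_{3K}\rho_0$ and $\mathcal W_1(\pi(\mathbf x^0),\rho_0)\le R^{-D_*}$. Then there is a $C^2$ map $\mathbf x:\mathcal K\times\mathbb R^d\to(\mathbb R^d)^N$ such that:

- $\mathbf x(\rho_0,0)=\mathbf x^0$, and the first two derivatives of each coordinate are bounded by $R^D$;
- $S_{3K}\pi(\mathbf x(\rho,\vartheta))=S_{3K}\rho$;
- the barycenter of $\mathbf x(\rho,\vartheta)$ is that of $\mathbf x^0$ plus $\vartheta$;
- each cube of side $1/R$ in $\mathbb T^d$ contains a particle of $\mathbf x(\rho,\vartheta)$.

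For well-prepared data we take $\rho_0=S_{3K}\pi(\mathbf x^0)$. The hypotheses hold because
$$\|\rho_0-\rho_{\rm in}\|_\infty\le CK^{d+1}N^{-1/(4d)}+Ce^{-cK}.$$
For Theorem 5 we use any configuration $\mathbf x^0$ that is well prepared for $\rho_{\rm in}=1$, regardless of $\mu_0$.

Define the set of good states
$$\mathcal G=\{\mu:\ \min S_{3K}\mu\ge3/K\}.$$
On $\mathcal G$ we have $G_\mu\ge3/K$, hence $\bar G_\mu=G_\mu$. Let $\chi(\mu)\in[0,1]$ be a smooth function of the moments of order at most $3K$, equal to $1$ near $\mathcal G$ and to $0$ when $\min S_{3K}\mu\le1/K$. By mollifying an indicator function, we may take its first two derivatives bounded by $K^D$.

Let $\mathsf F_R\ge0$ be the Fejér kernel, with Fourier coefficients $\prod_j(1-|k_j|/R)_+$. We set
$$\rho[\mu]=\chi(\mu)S_{3K}\mu+(1-\chi(\mu))\big[(1-\tfrac1R)\,\mathsf F_R*\mu+\tfrac1R\big]\in\mathcal K,$$
$$\mathcal X(\mu,\vartheta)=\mathbf x(\rho[\mu],\vartheta),\qquad\tilde{\mathbf Y}_t=\mathcal X(\mu_t,\vartheta_t),\qquad I_t=\mathbf 1_{\mu_t\notin\mathcal G}.$$
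For well-prepared data, $\mu_0\in\mathcal G$ and $\tilde{\mathbf Y}_0=\mathbf x^0$.

By (6) and (7), $\tilde{\mathbf Y}$ is an Itô process with coefficients bounded by $N^C$. For smooth $u$ we can therefore write
$$du(\tilde{\mathbf Y}_t)=\big[Lu(\tilde{\mathbf Y}_t)+\mathcal R_tu\big]dt+\sqrt{2N}\,\Sigma_tu\cdot dB^0_t,$$
where $\mathcal R_t$ and $\Sigma_t$ are linear in $u$ and vanish on constants.

**Lemma 12.** Let $u\in\mathcal C(A)$ be non-zero, and let $\mathsf a$ be given by Lemma 10 at $\tilde{\mathbf Y}_t$. Then
$$|\mathcal R_tu|\le(e^{-cK}+CN\delta^3I_t)\,u(\tilde{\mathbf Y}_t),\qquad\frac{\Sigma_tu}{u(\tilde{\mathbf Y}_t)}=G_{\mu_t}\bar G_{\mu_t}^{-1/2}\mathsf a+O(\delta^3).\tag{10}$$
For admissible $\Phi$,
$$\big|\ln\Phi(\mu_t)-\ln\Phi(\pi(\tilde{\mathbf Y}_t))\big|\le e^{-cK}+CN\delta^3I_t.\tag{11}$$

*Proof.* Write $\mu=\mu_t$ and $\tilde\pi=\pi(\tilde{\mathbf Y}_t)$. For $|k|_\infty\le3K$,
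$$\tilde\pi(e_k)-\mu(e_k)=-\kappa_k(1-\chi(\mu))\,\mu(e_k),\tag{12}$$
with constants $0\le\kappa_k\le CK/R$. Since $g$ is analytic and $|\nabla\ln\varphi|\le CN$, this gives (11).

By (6) and (7), the right side of (12), its drift, and $\sqrt N$ times its diffusion coefficient are all bounded by $CK^DR^{-1}I_t$. The barycenter of $\tilde{\mathbf Y}_t$ is $\vartheta_t$ plus a constant. Hence $\frac1N\sum_if(\tilde Y^i_t)$ has differential $\beta\,dt+\sqrt{2/N}\,s\,dB^0$, where
$$\beta=\mu(\mathcal L_\mu f)+O(\delta^3I_t),\qquad s=G_\mu\bar G_\mu^{-1/2}+O(\delta^3I_t),\qquad ss^T=G_\mu+O(\delta^3I_t).$$
In the last relation we used $\|G_\mu^2\bar G_\mu^{-1}-G_\mu\|\le I_t/N$.

The matrix $G_\mu$ involves only moments of order at most $2K$. By analyticity of $U$ and $W$, so does $\mu(\mathcal L_\mu f)$, up to $O(e^{-cK})$. By (12), we may thus replace $\mu$ by $\tilde\pi$ in the expressions for $\beta$ and $ss^T$, at a cost $O(e^{-cK}+\delta^3I_t)$. For the function $\mathsf q$ of Lemma 10,
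$$\mathcal R_t\mathsf q=N\mathsf a\cdot\big(\beta-\tilde\pi(\mathcal L_{\tilde\pi}f)\big)+N\mathsf M:(ss^T-G_{\tilde\pi}),\qquad\Sigma_t\mathsf q=s^T\mathsf a.$$
Passing from $\mathsf q$ to $u/u(\tilde{\mathbf Y}_t)$ costs $N^Ce^{-cK}$. This proves (10). ∎

### 4.2 Bad states during rare events

The next lemma, proved in Appendix 6.4, only requires $K$ to be large.

**Lemma 13.** Let $0\le t-s\le1$. Suppose that, under some probability, for $r\in[s,t]$ and all smooth periodic $\phi$,
$$d\mu_r(\phi)=\big[\mu_r(\Delta\phi+v_r\cdot\nabla\phi)+J_r(\phi)\big]dr+dM_r(\phi).$$
Here $M(\phi)$ is a continuous martingale with $d\langle M(\phi)\rangle_r\le\frac2N\|\nabla\phi\|_\infty^2dr$. Along each trajectory, $v_r$ and $J_r$ are measurable in $r$, with $\|v_r\|_{C^l}\le C_l$ for all $l$ and $|J_r(\phi)|\le\delta\|\phi\|_{C^2}$. If $t-s=1$, or if $\mathcal W_1(\mu_s,\rho_{\rm in})\le\delta$, then the conditional probability of $\{\mu_t\notin\mathcal G\}$ given the past at time $s$ is at most $Ce^{-cN\delta^2}$.

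From now on, $t_0=0$ for well-prepared data and $t_0=1$ otherwise. A *weight up to time $t$* is a product $\Xi=\prod_j\Phi_j(\mu_{t_j})$ of at most $n$ admissible factors, with all $t_j\le t$. We write $u_j=\Phi_j\circ\pi$.

**Lemma 14.** Let $t\ge t_0$, let $\Xi$ be a weight up to time $t$, and let $u\in\mathcal C(A)$. Then
$$\mathbb E[\Xi\,u(\tilde{\mathbf Y}_t)I_t]\le e^{-cN\delta^2}\,\mathbb E[\Xi\,u(\tilde{\mathbf Y}_t)].$$

*Proof.* We may assume that $u\neq0$. We condition on the past at $s=(t-1)_+$, which fixes the factors with $t_j\le s$. By (11), the other factors can be replaced by $u_j(\tilde{\mathbf Y}_{t_j})$ at the cost of a factor $e^{O(N\delta^3)}$. For $r\in[s,t]$, set
$$h_r(\mathbf x)=\mathbb E\Big[u(\mathbf Y_t)\prod_{t_j>r}u_j(\mathbf Y_{t_j})\,\Big|\,\mathbf Y_r=\mathbf x\Big],\qquad V_r=h_r(\tilde{\mathbf Y}_r)\prod_{s<t_j\le r}u_j(\tilde{\mathbf Y}_{t_j}).$$
By Lemma 2, $h_r\in\mathcal C(A')$ for a fixed $A'$. The process $V$ is continuous, and $\partial_rh_r+Lh_r=0$ between the times $t_j$. So (10) gives
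$$V_t=V_s\,e^{O(N\delta^3)}\,\mathcal E,$$
where $\mathcal E$ is the stochastic exponential on $[s,t]$ of the bounded integrand $\sqrt{2N}\,\Sigma_rh_r/h_r(\tilde{\mathbf Y}_r)$.

Under $\mathcal E\cdot\mathbb P$, Girsanov's theorem adds to (6) the velocity field
$$2\sigma_\mu\big(G_\mu\bar G_\mu^{-1/2}\mathsf a_r+O(\delta^3)\big),\qquad\mu=\mu_r.$$
By piecewise continuity, $\mathsf a_r$ can be chosen piecewise constant along each trajectory. Since $\|G_\mu^{1/2}(G_\mu\bar G_\mu^{-1}-I_p)\|\le N^{-1/2}$, this field equals $2\nabla f\,\mathsf a_r+O(\delta^3)$ in $L^2(\mu)$.

In view of (7), Lemma 13 applies with $v_r=\tilde b_{\mu_r}+2\nabla f\,\mathsf a_r$. The ratio of the two conditional expectations is therefore at most $Ce^{CN\delta^3-cN\delta^2}$. This concludes the proof, since $\delta$ is small. ∎

Fix $s_0\ge t_0$ and a weight $\Xi$ up to time $s_0$. For $t\ge s_0$, define the probability measure
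$$\nu_t(u)=\mathbb E[\Xi\,u(\tilde{\mathbf Y}_t)]/\mathbb E[\Xi].$$
Let $u\in\mathcal C(A)$. By (10) and Lemmas 2 and 14, the logarithmic derivative of $r\mapsto\nu_r(P_{t-r}u)$ is $O(e^{-cK})$. With $\tau=N^2$, it follows that
$$\nu_t(u)=(1+O(e^{-cK}))\,\nu_s(P_{t-s}u)\qquad\text{for }s_0\le s\le t\le s+3\tau.\tag{13}$$

For longer times we need an error that is small when the test function is locally almost constant. For bounded symmetric $w$, let
$$\mathsf V_tw(\mathbf x)=\iint|w(\mathbf y)-w(\mathbf y')|\,P_t(\mathbf x,d\mathbf y)P_t(\mathbf x,d\mathbf y')=2\int_{\mathbb R}P_t\mathbf 1_{w>a}(\mathbf x)\,P_t\mathbf 1_{w\le a}(\mathbf x)\,da.$$
Then $\mathsf V_tw\in\mathcal C(A_0^2)$ for $t\ge1$. Jensen's inequality and the triangle inequality give
$$P_t|w-P_tw(\mathbf x)|(\mathbf x)\le\mathsf V_tw(\mathbf x)\le2\inf_aP_t|w-a|(\mathbf x),\tag{14}$$
$$P_r\mathsf V_tw\le2\mathsf V_{r+t}w,\qquad\mathsf V_{2t}w\le2P_t\mathsf V_tw+\mathsf V_tP_tw.\tag{15}$$

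Let $r\ge1$. We apply (10) to $P_r(w-a)_\pm$ with $a=P_rw(\tilde{\mathbf Y}_t)$. As $\mathcal R_t$ vanishes on constants, (14) yields
$$|\mathcal R_tP_rw|\le(e^{-cK}+CN\delta^3I_t)\,\mathsf V_rw(\tilde{\mathbf Y}_t).$$
Using Lemma 14, then (13) and (15), we obtain for $s\ge s_0$
$$|\nu_{s+\tau}(P_\tau w)-\nu_s(P_{2\tau}w)|\le e^{-cK}\!\int_0^\tau\!\nu_{s+r}(\mathsf V_{2\tau-r}w)\,dr\le4\tau e^{-cK}\,\nu_s(\mathsf V_{2\tau}w).\tag{16}$$

### 4.3 A perturbation bound without spectral gap

For a finite Markov chain, small relative changes of the transition probabilities cause small relative changes of the invariant law, with a constant depending only on the number of states [23] (see also [4]). The next result is a time-dependent analogue, in which $n_0$ replaces the number of states. Write $P=P_\tau$ and $\mathsf V=\mathsf V_\tau$.

**Proposition 15.** Let $(\nu_j)_{j\ge0}$ be probability measures such that, for all bounded symmetric $w$,
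$$\nu_{j+1}(\mathsf Vw)\le2\nu_j(P\mathsf Vw),\qquad|\nu_{j+1}(Pw)-\nu_j(P^2w)|\le\epsilon\,\nu_j(\mathsf V_{2\tau}w).$$
If $N$ is large and $\epsilon n_0^2N^2\le c$, then for all $J\ge0$ and all bounded symmetric $w\ge0$,
$$|\nu_J(P^2w)-\nu_0(P^{J+2}w)|\le C\epsilon\,n_0^2N^2\,\nu_0(P^{J+2}w).$$

*Proof.* Normalize $m(w)=1$ and set $w_j=P^{J+1-j}w$ for $0\le j\le J$. Then $Pw_{j+1}=w_j$, and $A_0^{-N}\le w_j\le A_0^N$ by (4).

*Step 1: two consequences of Lemma 3.* Let $k_t$ be the sum of the first $n_0$ terms of the spectral expansion of $p_t$. By Cauchy–Schwarz and (4),
$$|p_t-k_t|\le A_0^Ne^{-\lambda_{n_0}(t-1)}\le A_0^{-N}e^{-ct}\qquad(t\ge\tau).$$

The functions $k_\tau(\mathbf x,\cdot)$ span a space of dimension at most $n_0$. As in Auerbach's lemma, choose among them a basis $(k_\tau(\mathbf x_a,\cdot))_a$ whose determinant has maximal modulus. By Cramer's rule, each $k_\tau(\mathbf x,\cdot)$ has coordinates in $[-1,1]$. Hence $p_\tau(\mathbf x,\cdot)\le1+\sum_ap_\tau(\mathbf x_a,\cdot)$, and there is a probability measure $\varrho$ with
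$$P(\mathbf x,\cdot)\le(n_0+1)\varrho\qquad\text{for all }\mathbf x.\tag{17}$$

Next fix $\mathbf y$. For $t\ge\tau$, $P_tw(\mathbf y)$ equals a sum of $n_0$ real exponentials in $t$, up to a factor $1+O(e^{-ct})$. By Rolle's theorem, this sum has at most $n_0$ intervals of monotonicity. Its logarithm stays in an interval of length $CN$. Therefore
$$\sum_{j<J}\ell_j\le Cn_0N,\qquad\text{where }\ell_j=\int|\ln w_{j+1}-\ln w_j|\,d\varrho.\tag{18}$$

*Step 2: reduction to a bound on the total variation.* Set
$$\beta_j=\nu_jP,\qquad a_j=\beta_j(w_j),\qquad a^*=\max_{j\le J}a_j.$$
We have to compare $a_J$ with $a_0$. Let $v_j=\beta_j(\mathsf Vw_{j+1})$ for $0\le j<J$, let $v_{-1}=\nu_0(\mathsf Vw_0)\le2a_0$, and let $v=\sum_{j=-1}^{J-1}v_j$. By the hypotheses and (15), every Lipschitz function $\phi$ satisfies
$$\big|\beta_{j+1}(\phi(w_{j+1}))-\beta_j(P[\phi(w_{j+1})])\big|\le2\epsilon\,\mathrm{Lip}(\phi)\,(v_j+v_{j-1}).\tag{19}$$
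Taking $\phi(r)=r$ gives $|a_j-a_0|\le4\epsilon v$ for all $j$. It is thus enough to prove that
$$v\le Cn_0^2N^2a^*.\tag{20}$$
Indeed, (20) first gives $a^*\le2a_0$, and then the result.

*Step 3: a convex test function.* Define $\omega$ on $[0,A_0^{2N}]$ by
$$\omega(0)=\omega'(0)=0,\qquad\omega''(r)=(|r-1|+A_0^{-6N})^{-1}.$$
Then $0\le\omega'\le\Lambda:=CN$. For $0\le r\le A_0^N$, set
$$\phi_j(r)=\int w_j(\mathbf y)\,\omega\big(r/w_j(\mathbf y)\big)\,\varrho(d\mathbf y).$$
This function is convex and $\Lambda$-Lipschitz, and $0\le\phi_j(r)\le\Lambda r$. The derivative of $z\,\omega(r/z)$ with respect to $\ln z$ is bounded by $\Lambda r$, so
$$|\phi_{j+1}(r)-\phi_j(r)|\le\Lambda r\ell_j.\tag{21}$$

Consider the gain in Jensen's inequality, $\Gamma_j=P[\phi_{j+1}(w_{j+1})]-\phi_{j+1}(w_j)\ge0$. Fix $\mathbf x$, and let $\xi$ have the law of $w_{j+1}$ under $P(\mathbf x,\cdot)$. Its mean is $\bar\xi=w_j(\mathbf x)$. Put $\varsigma=\mathbb E|\xi-\bar\xi|$ and $\epsilon_1=A_0^{-5N}$, and suppose that $\varsigma\ge\epsilon_1$.

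Let $z$ be a value of $w_{j+1}$ with $|z-\bar\xi|\le2\varsigma$. Taylor's formula and Cauchy–Schwarz give
$$\mathbb E[z\,\omega(\xi/z)]-z\,\omega(\bar\xi/z)\ge\frac12\,\mathbb E\frac{(\xi-\bar\xi)^2}{2\varsigma+|\xi-\bar\xi|+\epsilon_1}\ge\frac{\varsigma^2}{2(3\varsigma+\epsilon_1)}\ge\frac\varsigma8.$$
For the other values of $z$, the left side is non-negative. By Markov's inequality and (17), the set $\{|w_{j+1}-\bar\xi|\le2\varsigma\}$ has $\varrho$-measure at least $1/(2n_0+2)$. Since $\mathsf Vw_{j+1}(\mathbf x)\le2\varsigma$, we get, whether or not $\varsigma\ge\epsilon_1$,
$$\mathsf Vw_{j+1}\le32(n_0+1)\Gamma_j+\min(2\epsilon_1,\operatorname{osc}w_{j+1}).\tag{22}$$
We have $\operatorname{osc}P^lw\le A_0^N(1-A_0^{-N})^{l-1}$. Bounding the minimum by the geometric mean, the last terms of (22) sum over $j$ to at most $3A_0^{-N}\le3a^*$.

*Step 4: summation.* Let $s_j=\beta_j(\phi_j(w_j))\in[0,\Lambda a^*]$. By (19) and (21),
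$$\beta_j(\Gamma_j)\le s_{j+1}-s_j+2\epsilon\Lambda(v_j+v_{j-1})+\Lambda a^*\ell_j.$$
Summing, and using (18) and (22), we find $v\le Cn_0\Lambda(n_0Na^*+\epsilon v)$. The last term is absorbed by the left side, which proves (20). ∎

### 4.4 Proofs of Theorems 5 and 7 and of Corollary 8

By (13) and (16), Proposition 15 applies to $(\nu_{s_0+j\tau})_j$ with $\epsilon=e^{-cK}$. If $t-s_0>3\tau$, write $t-s_0=(J+2)\tau+r$ with $0\le r<\tau$. We use (13) on $[s_0+J\tau,t]$, and then the proposition with $w=P_ru$. Since $n_0\le N^C$, we conclude that for all $t\ge s_0$ and $u\in\mathcal C(A)$,
$$\mathbb E[\Xi\,u(\tilde{\mathbf Y}_t)]=(1+O(e^{-cK}))\,\mathbb E[\Xi\,P_{t-s_0}u(\tilde{\mathbf Y}_{s_0})].\tag{23}$$
Taking $\Xi=1$, $s_0=0$ and $u=P_1\mathbf 1_{\mathsf B}$ proves the second part of Theorem 7.

Now order the times as $t_0\le t_1\le\dots\le t_n$, and let $\Xi_j=\prod_{1\le l\le j}\Phi_l(\mu_{t_l})$. Write $\simeq$ for equality up to a factor $1+O(e^{-cK})$. For $u\in\mathcal C(A')$,
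$$\mathbb E[\Xi_j\,u(\tilde{\mathbf Y}_{t_j})]\simeq\mathbb E[\Xi_{j-1}(u_ju)(\tilde{\mathbf Y}_{t_j})]\simeq\mathbb E[\Xi_{j-1}P_{t_j-t_{j-1}}(u_ju)(\tilde{\mathbf Y}_{t_{j-1}})].$$
The first relation follows from (11) and Lemma 14, because $e^{CN\delta^3-cN\delta^2}\le e^{-K}$. The second is (23). Starting from $u=1$ and iterating $n$ times with Lemma 2, we get
$$\mathbb E[\Xi_n]\simeq\mathbb E\,P_{t_1-t_0}h(\tilde{\mathbf Y}_{t_0}),\qquad h(\mathbf x)=\mathbb E_{\mathbf x}\prod_{j=1}^nu_j(\mathbf Y_{t_j-t_1}).$$

For well-prepared data, $t_0=0$ and $\tilde{\mathbf Y}_0=\mathbf x^0$. This completes the proof of Theorem 7.

For arbitrary $\mu_0$, $t_0=1$, and (4) gives
$$|P_{t_1-1}h/m(h)-1|\le A_0^N(1-A_0^{-N})^{t_1-3}\le e^{-K}\qquad\text{if }t_1\ge e^{CN}.$$
This is (9). The stationary case follows by integrating over $\mu_0$ and shifting the times. Theorem 5 is proved. ∎

*Proof of Corollary 8.* Let $\Psi$ be a real polynomial in finitely many Fourier moments. By Theorem 5 and the theorems of Sanov and Varadhan,
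$$\tfrac1N\ln\Pi(e^{N\Psi})\longrightarrow\sup(\Psi-\mathcal F)+\min\mathcal F.$$
By Stone–Weierstrass, this extends to all continuous $\Psi$. Bryc's theorem [11, Section 4.4] gives the first statement.

For $|\xi|\le N$, $e^{i\xi\cdot\mu(g)}$ is a linear combination, with bounded coefficients, of three bounded admissible functionals. The joint characteristic functions of the two processes thus differ by $O(e^{-cK})$, and Lévy's theorem gives the second statement.

The third statement is (9) for $\Phi_j(\mu)=\exp(-N|\mu(g)-y_j|^2/2\lambda)$. ∎

## 5 An explicit example

We prove Proposition 9. Let
$$\psi_s(x)=\ln(1+a_s\cos2\pi x_1),\qquad a_s=\tfrac12e^{-4\pi^2s}.$$
Then $\psi_0=g$ and $\partial_s\psi=\Delta\psi+|\nabla\psi|^2$. Define $r_s\in[a_s/2,a_s]$ by $a_s=2r_s/(1+r_s^2)$. Since $e^{\psi_s}$ is proportional to $|1+r_se^{2\pi ix_1}|^2$, the $k$-th Fourier coefficient of $\partial_1\psi_s$ has modulus $2\pi r_s^{|k|}$ for $k\ne0$.

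We apply (6) to $\exp(N\mu_t(\psi_{T-t}))$ for the stationary process, and bound the term $E_\mu$ by (7). This gives
$$\Pi(\Phi)\le e^{N\|\psi_T\|_\infty+CK^D\sqrt N}\ \hat{\mathbb E}\exp\Big(-N\int_0^T\mathsf d_t\,dt\Big),\qquad\mathsf d_t=\mu(|\nabla\psi|^2)-|\mu(\sigma_\mu^T\nabla\psi)|^2.$$
Here $\mu=\mu_t$, $\psi=\psi_{T-t}$, and $\hat{\mathbb P}$ is the Girsanov transform that adds the velocity $2\sigma_\mu\,\mu(\sigma_\mu^T\nabla\psi)$.

We have $\nabla\psi=\nabla f\,\mathsf a+O(2^{-K})$ for some bounded $\mathsf a$. As in Lemma 14, the added velocity equals $2\nabla\psi+O(2^{-K}+N^{-1/2})$ in $L^2(\mu)$. Lemma 13 then gives $\hat{\mathbb P}(\mu_t\notin\mathcal G)\le Ce^{-cN\delta^2}$ for $t\ge1$.

With $\mathsf a'=\bar G_\mu^{-1}\mu(\nabla f^T\nabla\psi)$, expanding the square shows that
$$\mathsf d_t\ge\mu(|\nabla\psi-\nabla f\,\mathsf a'|^2)\ge\mu(v^2),\qquad v=\partial_1\psi-\partial_1(f\cdot\mathsf a').$$
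The function $e^\psi v$ is a trigonometric polynomial of degree at most $K+1$, and $\frac12\le e^\psi\le\frac32$. Thus, if $\mu_t\in\mathcal G$ and $t\ge T-1$,
$$\mathsf d_t\ge\frac1{3K}\int v^2dx\ge\frac{r_1^{2K+2}}{3K}\ge2e^{-C_1K}.$$
By Markov's inequality, $\mu_t\in\mathcal G$ for half of the times in $[T-1,T]$, outside an event of $\hat{\mathbb P}$-probability $Ce^{-cN\delta^2}$. Letting $T\to\infty$,
$$\Pi(\Phi)\le e^{CK^D\sqrt N}\big[\exp(-Ne^{-C_1K})+Ce^{-cN\delta^2}\big].$$
When $K$ is large and $e^{C_1K}\le N^{1/4}$, the right side is at most $\exp(-Ne^{-2C_1K})\le e^{-\sqrt N}$. ∎

## 6 Appendix

### 6.1 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* By the formulas of Girsanov and Itô, the law of $\mathbf Y$ on $[0,t]$ has density $e^{\mathcal A_t}$ with respect to that of $\mathbf x+\sqrt2\,\mathbf B$, where
$$\mathcal A_t(\gamma)=\tfrac12H(\gamma_0)-\tfrac12H(\gamma_t)+\int_0^t\big(\tfrac12\Delta H-\tfrac14\nabla H\cdot\nabla H\big)(\gamma_s)\,ds.$$
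In a fixed complex strip, $H$, $\Delta H$ and $\nabla H\cdot\nabla H$ are holomorphic and vary by at most $C$ when one particle is moved. For $t\le1$, changing the paths of the particles in a set $I$ therefore changes $\mathcal A_t$ by at most $C|I|$. The formula
$$P_tu(\mathbf z)=\mathbb E\big[u(\mathbf z+\sqrt2\,\mathbf B_t)\,e^{\mathcal A_t(\mathbf z+\sqrt2\,\mathbf B)}\big]$$
then gives the first claim for $t\le1$.

Let $\mathsf g$ be the $\mathcal N(0,2I_d)$ density and $\boldsymbol\beta$ a Brownian bridge. The Lebesgue density of $P_1(\mathbf z,\cdot)$ at $\mathbf y$ is
$$\sum_{\mathbf k\in\mathbb Z^{dN}}\prod_i\mathsf g(y_i+k_i-z_i)\ \mathbb E\exp\mathcal A_1\big(s\mapsto(1-s)\mathbf z+s(\mathbf y+\mathbf k)+\sqrt2\,\boldsymbol\beta_s\big),$$
which is holomorphic in $\mathbf z$. Up to $C|I|$, the exponent does not depend on $(z_i,k_i)_{i\in I}$. Moreover, $\sum_{k_i}|\mathsf g(y_i+k_i-z_i)|$ lies between two positive constants. So $p_1(\cdot,\mathbf y)$ satisfies (3) for some $A_0$.

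Integrating against $P_{t-1}w$ gives the claims for $t\ge1$. Finally, (4) follows from (3) and $\int p_1(\mathbf x,\mathbf y)\,m(d\mathbf x)=1$. ∎

*Proof of Lemma 3.* We combine a Gaussian decomposition of $m$, as in [3], with Ledoux's criterion [20]. Write $W=\sum_k\hat W_ke_k$. Fix $k_0$, and consider families $y=(y_k)$ with $|y_k|\le2$, indexed by the $k$ such that $|k|\le k_0$ and $\hat W_k\ne0$. Set
$$\zeta_y(\mathbf x)=\exp\Big(-\frac N2\sum_{k}|\hat W_k|\,|\pi(\mathbf x)(e_k)-y_k|^2\Big).$$
The probability $m_y\propto\zeta_ym$ has a Hamiltonian $H_y$ of the form (1), with potentials bounded in $C^2$ uniformly in $k_0$ and $y$. Its interaction has Fourier coefficients $\hat W_k+|\hat W_k|\mathbf 1_{|k|\le k_0}$. The conditional densities of one particle given the others are bounded above and below, so they have a spectral gap $\kappa>0$ independent of $N$, $k_0$ and $y$.

Let $L_y$ be the associated generator. Bochner's formula, used globally and then in each variable, gives
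$$\int(L_yu)^2dm_y\ge\kappa\int|\nabla u|^2dm_y+\int\sum_{i\ne j}\nabla_iu\cdot\nabla^2_{ij}H_y\,\nabla_ju\ dm_y.$$
The last integrand equals
$$\frac{4\pi^2}N\sum_k\big(\hat W_k+|\hat W_k|\mathbf 1_{|k|\le k_0}\big)\Big|\sum_ie_k(x_i)\,k\cdot\nabla_iu\Big|^2+O(1/N)|\nabla u|^2.$$
Only the terms $|k|>k_0$ can be negative. For $k_0$ and $N$ large, the integrand is thus at least $-\frac\kappa2|\nabla u|^2$, and $m_y$ has spectral gap at least $\kappa/2$.

Now restrict each $y_k$ to $N^{-1/2}(\mathbb Z+i\mathbb Z)$. This leaves $n_0\le N^C$ families, and $c\le\sum_y\zeta_y\le C$. If $u$ is orthogonal in $L^2(m)$ to all the $\zeta_y$, summing the Poincaré inequalities gives $\int u^2dm\le C\int|\nabla u|^2dm$. The min-max principle concludes. ∎

### 6.2 Proof of Lemma 10

We represent the derivatives of $u$ on small groups of particles and then glue these representations, in the spirit of finiteness principles for Whitney's problem [14].

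Normalize $u(\mathbf x)=1$ and let $h=K^{-3d-1}$. Denote by $Q(y,r)$ and $\mathbb D(y,r)$ the real and complex balls for the sup norm. By (3) and Cauchy's inequality, a Taylor coefficient of $u$ of total degree $J$ at a real point $\mathbf x^*$ is at most $A^{2J}u(\mathbf x^*)$, since it involves at most $J$ particles. In particular, $|\nabla_i\ln u|\le C$.

*Step 1: local representation.* Let $S$ be a set of at most $CK^{3d}$ particles lying in $Q(y,2h)\cup Q(y',2h)$. We claim that, for some $r=r(A,d)>0$, there are holomorphic functions $\psi_1$ on $\mathbb D(y,2r)$ and $\psi_2$ on $\mathbb D(y,2r)\times\mathbb D(y',2r)$, bounded by $C$ and real at real points, such that
$$\nabla_iu(\mathbf x)=\nabla\psi_1(x_i),\qquad\nabla_i\nabla_ju(\mathbf x)=\mathbf 1_{i=j}\nabla^2\psi_1(x_i)+\nabla\nabla'\psi_2(x_i,x_j)\tag{24}$$
for all $i,j\in S$ with $x_i\in Q(y,2h)$ and $x_j\in Q(y',2h)$. Here $\nabla'$ acts on the second variable.

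Suppose first that $|y-y'|_\infty\le4h$. Let $\mathbf x^*$ be obtained by moving all particles of $S$ to $y$. Since $|S|h\le C/K$, we have $u(\mathbf x^*)\le2$. By symmetry, the Taylor series of $u$ in the displacements $(v_i)_{i\in S}$ from $\mathbf x^*$ reads
$$\sum_{l\le|S|}\frac1{l!}\sum_{\alpha_1,\dots,\alpha_l\in\mathbb N^d\setminus\{0\}}c_{\alpha_1\dots\alpha_l}\sum_{i_1,\dots,i_l\in S\text{ distinct}}v_{i_1}^{\alpha_1}\cdots v_{i_l}^{\alpha_l},$$
where $|c_{\alpha_1\dots\alpha_l}|\le2A^{2J}$ and $J=\sum_s|\alpha_s|$.

The indicator that $i_1,\dots,i_l$ are distinct is $\det(\mathbf 1_{i_s=i_t})_{s,t}$. Expanding this determinant turns the inner sum into a signed sum of $l!$ products of the power sums $\mathsf p_\alpha=\sum_{i\in S}v_i^\alpha$. Each product has weight $J$, if $\mathsf p_\alpha$ is given weight $|\alpha|$. There are at most $(2d)^J$ sequences $(\alpha_s)$ of weight $J$. Hence $u=\mathsf U((\mathsf p_\alpha)_\alpha)$, for a power series $\mathsf U$ whose coefficients of weight $J$ have total modulus at most $2(2dA^2)^J$. This bound does not depend on $|S|$.

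Let $4r=(8dA^2)^{-1}$. Near $\mathbf x$, we have $|\mathsf p_\alpha|\le|S|(7h)^{|\alpha|}\le(4r)^{|\alpha|}$. Evaluating the derivatives of $\mathsf U$ at the power sums of $\mathbf x$, set
$$\psi_1(y+v)=\sum_\alpha\partial_\alpha\mathsf U\,v^\alpha,\qquad\psi_2(y+v,y+v')=\sum_{\alpha,\alpha'}\partial_\alpha\partial_{\alpha'}\mathsf U\,v^\alpha v'^{\alpha'}.$$
For $|v|_\infty,|v'|_\infty\le4r$, these series are bounded by $2\sum_JJ^24^{-J}$. The chain rule gives (24).

If $|y-y'|_\infty>4h$, the two cubes are disjoint. We move each group to the center of its cube and use one family of power sums per group. This only adds a factor $J+1$ to the bound on the coefficients. We define $\psi_2$ from the mixed derivatives of $\mathsf U$, and (24) follows in the same way.

*Step 2: the representations almost agree.* Cut the torus into cells of side $hK^{-3}$, and mark two particles in each cell, one red and one blue. From now on, $S$ consists of all marked particles of the two cubes and at most two others. We call $\nabla\psi_1$ a *germ* at $y$, and $\nabla\nabla'\psi_2$ a *germ* at $(y,y')$. Both kinds are treated together, with base point $Y\in\mathbb T^{d'}$ and $d'\in\{d,2d\}$.

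By (24), the values of a germ at the red particles of $Q(Y,2h)$, or at its red–blue pairs, are derivatives of $u$. Let $F$ be the difference of two germs based at $Y$ and $Y'$, with $|Y-Y'|_\infty\le h$. Then $F$ is bounded on $\mathbb D(Y,r)$ and vanishes on a $2hK^{-3}$-dense subset of $Q(Y,h)$.

Let $T$ be the Taylor polynomial of $F$ of degree $K$ at $Y$. For $s\le r/2$, we have $|F-T|\le C(s/r)^K$ on $\mathbb D(Y,s)$. We use three classical polynomial inequalities.

- Markov's inequality, $\|\partial_jT\|_\infty\le K^2h^{-1}\|T\|_\infty$ on $Q(Y,h)$, extends the bound $|T|\le C(h/r)^K$ from the dense subset to the whole cube.
- Bernstein's growth inequality in each variable extends it to $\mathbb D(Y,h)$, with a factor $3^{d'K}$.
- The maximum principle on complex lines through $Y$ extends it to $\mathbb D(Y,s)$, with a factor $(s/h)^K$.

Thus $|F|\le C(3^{d'}s/r)^K$ on $\mathbb D(Y,s)$ for $h\le s\le r/2$. In particular, $|F|\le C2^{-K}$ on $\mathbb D(Y,3r')$ for some $r'=r'(A,d)>0$. Chaining along a segment, two germs with $|Y-Y'|_\infty\le r'$ differ by at most $Ch^{-1}2^{-K}\le Ce^{-K/2}$ on $\mathbb D(Y,2r')$.

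*Step 3: gluing.* Fix a smooth partition of unity $(\zeta_a)$ subordinate to finitely many cubes $Q(Y_a,r'/2)$, and a germ $\Omega_a$ at each $Y_a$. For $|V|_\infty\le r'$, let
$$\Omega(Y+iV)=\sum_a\zeta_a(Y)\,\Omega_a(Y+iV).$$
By Step 2, $\Omega$ differs locally from any germ by $O(e^{-K/2})$ in every $C^l$ norm. Up to such errors, it therefore satisfies the Cauchy–Riemann equations, and it is curl-free in each of its variables.

Let $\hat\Omega(k,V)$ be its Fourier coefficients in $Y$. Then
$$\nabla_V\hat\Omega=-2\pi k\,\hat\Omega+O\big(e^{-K/2}(1+|k|)^{-l}\big).$$
Integrating from $V=0$ to $V=-r'(\operatorname{sgn}k_j)_j$ gives, for all $l$,
$$|\hat\Omega(k,0)|\le Ce^{-2\pi r'|k|}+C_le^{-K/2}(1+|k|)^{-l}.$$

We discard the frequencies $|k|_\infty>K$, and project onto curl-free fields in each variable. On real points, this changes $\Omega$ by $O(e^{-cK})$ in $C^1$. The curl-free trigonometric fields of degree at most $K$ are exactly the fields $\nabla f\,\mathsf a$, because $f$ contains the coordinates. We thus obtain $\nabla f(y)\,\mathsf a$ and $\nabla f(y)\,\mathsf M\,\nabla f(y')^T$, with the announced bounds.

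Finally, given $i$ and $j$, apply (24) with $y=x_i$, $y'=x_j$ and $S\ni i,j$. Up to $O(e^{-cK})$,
$$\nabla_iu=\nabla f(x_i)\,\mathsf a,\qquad\nabla_i\nabla_ju=\mathbf 1_{i=j}\nabla^2(f\cdot\mathsf a)(x_i)+\nabla f(x_i)\,\mathsf M\,\nabla f(x_j)^T.$$
Since the Hessian is symmetric, $\mathsf M$ can be replaced by its symmetric part. The right sides are then the derivatives of $\mathsf q$. ∎

### 6.3 Proof of Lemma 11

Write $\rho\in\mathcal K$ as a product of conditional densities $\rho_j(x_j\mid x_1,\dots,x_{j-1})$. The Knothe–Rosenblatt map
$$x\mapsto\Big(\int_0^{x_j}\rho_j(s\mid x_1,\dots,x_{j-1})\,ds\Big)_{j\le d}$$
is a diffeomorphism that commutes with integer translations and sends $\rho$ to the uniform measure. Let $T_\rho$ be its inverse, precomposed with the translation for which $\int_{\mathbb T^d}(T_\rho(a)-a)\,da=0$.

We have $\rho\ge1/R$ and $\|\rho\|_{C^3}\le R^D$, and the Jacobian matrix is triangular. So the first two derivatives of $(\rho,a)\mapsto T_\rho(a)$, and the Lipschitz constant of $T_\rho^{-1}$, are at most $R^D$.

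Let $F$ be defined like $f$, with $3K$ in place of $K$. Let $z(\rho,\vartheta)$ be the value required for $\frac1N\sum_iF(x_i)$ in the statement. Put
$$\epsilon=\mathcal W_1(\pi(\mathbf x^0),\rho_0),\qquad a_i=T_{\rho_0}^{-1}(x_i^0),\qquad y_i=T_\rho(a_i+\vartheta).$$
The measure $\pi(\mathbf a)$ is within $R^D\epsilon$ of the uniform measure, hence $\mathcal W_1(\pi(\mathbf y),\rho)\le R^D\epsilon$. The periodic maps $T_\rho-\mathrm{id}$ and $T_{\rho_0}-\mathrm{id}$ have zero mean, so the barycenter of $\mathbf y$ is also correct up to $R^D\epsilon$.

Consider
$$\Gamma(\lambda)=\frac1N\sum_iF\big(y_i+\nabla F(y_i)\lambda\big)-z(\rho,\vartheta).$$
We have $|\Gamma(0)|\le R^D\epsilon$ and $\Gamma'(0)=\pi(\mathbf y)(\nabla F^T\nabla F)\ge R^{-1}-R^D\epsilon$. The first two derivatives of $\Gamma$ in $(\lambda,\rho,\vartheta)$ are at most $R^D$.

If $D_*$ is large, $\lambda\mapsto\lambda-\Gamma'(0)^{-1}\Gamma(\lambda)$ is a $\frac12$-contraction of a ball of radius $R^{-D}$ into itself. Its fixed point satisfies $|\lambda|\le R^D\epsilon$ and vanishes at $(\rho_0,0)$. By implicit differentiation, its first two derivatives are at most $R^D$.

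The points $x_i=y_i+\nabla F(y_i)\lambda$ have the first three properties, and $\mathcal W_1(\pi(\mathbf x),\rho)\le R^D\epsilon$. An empty cube of side $1/R$ would force this distance to be at least $cR^{-d-2}$, which is impossible for $D_*$ large. ∎

### 6.4 Proof of Lemma 13

Take $M_s=0$. By the exponential martingale inequality and a union bound, outside an event of conditional probability $Ce^{-cN\delta^2}$, we have $|M_r(e_k)|\le\delta|k|^2$ for all $k$ and all $r\in[s,t]$. Then $|M_r(\phi)|\le C\delta\|\phi\|_{C^{d+3}}$ for all smooth $\phi$. The rest of the argument is pathwise.

For $|k|_\infty\le3K$, solve
$$\partial_r\phi_r+\Delta\phi_r+v_r\cdot\nabla\phi_r=0,\qquad\phi_t=e_k.$$
The maximum principle, applied to the derivatives, gives $\|\phi_r\|_{C^l}\le C_lK^l$. The distribution $\mu_r-M_r$ is absolutely continuous in $r$, so
$$\mu_t(e_k)-\mu_s(\phi_s)=M_t(e_k)+\int_s^t\big[J_r(\phi_r)-M_r(\partial_r\phi_r)\big]dr=O(\delta K^{d+5}).$$

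Let $\bar\mu$ solve $\partial_r\bar\mu=\Delta\bar\mu-\nabla\cdot(v_r\bar\mu)$, starting at time $s$ from $\mu_s$ in the first case of the lemma and from $\rho_{\rm in}$ in the second. By duality, $\mu_s(\phi_s)=\bar\mu_t(e_k)+O(\delta K)$. Summing over $k$,
$$\|S_{3K}(\mu_t-\bar\mu_t)\|_\infty\le C\delta K^{2d+5}=C/K.$$

In both cases, $\bar\mu_t\ge c$ and $\|\bar\mu_t\|_{C^{d+1}}\le C$. In the first case this follows from Aronson's Gaussian bounds for bounded drifts [1] and parabolic regularity. In the second it follows from the maximum principle. Hence $S_{3K}\mu_t\ge c-C/K\ge3/K$ for $K$ large. ∎
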